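# Robust weighted means of fuzzy data determine their own metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust location measures for fuzzy data are usually built from a metric and a loss function. This paper assumes neither. It classifies the measures on finite weighted samples that are weighted means of the data, translation equivariant, consistent under pooling and qualitatively robust. Robustness means weak continuity at non-collinear samples, in each finite-dimensional subspace of the linear span of the data space. If this span has dimension at least three, such a measure determines a norm, unique up to a factor, and solves a reweighting equation whose score is bounded and monotone for that norm. Its breakdown point in that norm is the largest possible, and every norm occurs. If the measure is also scale equivariant, it is the point that balances the unit vectors of a strictly convex norm, and every strictly convex norm gives such a measure. The classification fails for interval-valued data.**

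***Index Terms*—breakdown point, fuzzy number-valued data, representer theorem, robust location, scale equivariance.**

## I. INTRODUCTION

Imprecise ratings and perceptions are often recorded as fuzzy numbers, and their analysis usually begins with a summary of location. The standard summary is the Aumann-type mean of Puri and Ralescu [1]. Among its properties,

- it is a weighted mean of the data, so it preserves triangular, trapezoidal and other $LR$ shapes;
- it is equivariant under the fuzzy arithmetic;
- if two samples have the same mean, so does the pooled sample.

It is not robust, however. Sinova, Gil and Van Aelst [2] discuss two remedies.

- One can minimize a loss of an $L^2$ distance. A representer theorem, adapted from Kim and Scott [3], shows that the result is a weighted mean. For most losses, scale equivariance is lost. This approach has since been extended to functional data [4] and fuzzy vectors [5].
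- One can minimize an $L^1$ distance. The resulting *ad hoc* medians, such as the 1-norm median [6], are scale equivariant but do not preserve shapes.

Both remedies start from a chosen metric and loss. This paper asks which robust measures retain the three properties above, however they are constructed. In dimension at least three, we show that these properties and qualitative robustness force the weights to come from a reweighting equation. They also force the existence of a norm and a breakdown point of about one half. Only translation equivariance is needed for this. Adding scale equivariance leaves one measure for each strictly convex norm, up to the conventions needed for medians on a line.

Three lines of earlier work are close.

1. Suppose a norm is given and a function of the distances is minimized. In dimension at least three, the existence of minimizers in the convex hull characterizes inner products (Durier [7], Benítez *et al.* [8], Pakhrou [9]). Here no minimization is assumed, and every norm turns out to be possible.
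2. For real-valued statistics, pooling conditions lead to estimating equations (Páles [10], Weber [11], Steinwart *et al.* [12]). These arguments use the order of the line. Frongillo and Kash [13] show that the scalar theory does not carry over to vector-valued statistics in general.
3. Billot *et al.* [14] use projective geometry to derive weighted means from a stronger axiom, which places the pooled estimate on the segment between the two separate estimates. Their weights depend on the observations alone, so Huber-type estimators are excluded.

Section II introduces the setting and the axioms. Section III states the classification and its consequences. Section IV examines the assumptions, and Section V concludes. The proofs are in the Appendix.

## II. FUZZY DATA AND LOCATION MEASURES

Let $\mathcal F_c^*(\mathbb R)$ be the space of bounded fuzzy numbers, with the usual level-wise sum and product by scalars.

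### A. The linear span of a class of fuzzy data

We identify a fuzzy number $\tilde U$ with the function $\alpha\mapsto(\inf\tilde U_\alpha,\sup\tilde U_\alpha)$. This identification preserves sums and products by nonnegative scalars.

Let $\mathcal C\subset\mathcal F_c^*(\mathbb R)$ contain the real numbers and be closed under these operations. Then $V=\mathcal C-\mathcal C$ is a vector space of functions. Its dimension is 2 for intervals, 3 for triangular fuzzy numbers, 4 for trapezoidal ones, and infinite for $\mathcal F_c^*(\mathbb R)$. From now on, differences and negative multiples are taken in $V$.

The mid/spr distance $D_\theta^\varphi$ and the $L^1$ distance $\rho_1$ used in [2] are induced by norms on $V$, as is the supremum distance. No norm is fixed in advance. Finite-dimensional subspaces carry their usual topology.

### B. Location measures

A *weighted sample* is a probability measure $P=\sum_{i=1}^n\pi_i\delta_{x_i}$ with distinct points $x_i$ and positive masses $\pi_i$. It is *collinear* if its points lie on a line. We write $\tau_vP$ and $\sigma_tP$ for its images under $x\mapsto x+v$ and $x\mapsto tx$.

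Every finite subset of $V$ has a translate in $\mathcal C$. A translation equivariant measure $T$ on weighted samples from $\mathcal C$ therefore extends uniquely to $V$, by $T(P)=T(\tau_zP)-z$. We always work with this extension.

**Definition II.1.** A map $T$ from the weighted samples in $V$ to $V$ is a *robust weighted mean* if it satisfies the following conditions.

- **(A1)** $T(P)$ lies in the convex hull of the points of $P$.
- **(A2)** $T(\tau_vP)=T(P)+v$ for all $v\in V$.
- **(A3)** If $T(P)=T(Q)=a$, then $T(tP+(1-t)Q)=a$ for $0<t<1$.
- **(A4)** If $P_k\to P$ weakly within a finite-dimensional subspace of $V$, and $P$ is not collinear, then $T(P_k)\to T(P)$.

It is *scale equivariant* if $T(\sigma_tP)=tT(P)$ for all $t>0$.

By (A1), samples from $\mathcal C$ have their location in $\mathcal C$. Condition (A3) is consistency under pooling. It holds for every M-estimator with a fixed loss and unique minimizers.

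Condition (A4) is a form of Hampel's qualitative robustness [15]. It covers both small changes in all the data and arbitrary changes in a small fraction of them. Collinear samples are exempt because the ordinary median can jump at them.

## III. ROBUST WEIGHTED MEANS OF FUZZY DATA

Throughout this section, $\dim V\ge3$. Given a norm and $v\ne0$, let $J(v)$ be the set of linear functionals $p$ of norm one with $p(v)=\|v\|$.

**Definition III.1.** A *score* for the norm $\|\cdot\|$ is a set-valued map $\Psi$ on $V$ such that:

- **(S1)** For $x\ne0$, $\Psi(x)$ is a nonempty compact segment of the open ray $\{tx:t>0\}$. The set $\Psi(0)$ is a closed ball about $0$ of some radius $r_0\ge0$. The graph of $\Psi$ is closed in $V_0\times V_0$ for each finite-dimensional subspace $V_0$.
- **(S2)** For every $v\neq0$ there is $p\in J(v)$ such that
$$p(y')\ge p(y)\quad\text{for all }x\in V,\ y\in\Psi(x),\ y'\in\Psi(x+v).$$
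- **(S3)** $\sup\{\|y\|:y\in\Psi(x),\ x\in V\}=1$.

A point $a$ is a *root* of $P$ if
$$0\in\sum_i\pi_i\,\Psi(x_i-a).\tag{1}$$

Condition (S2) is a uniform version of accretivity [16], the analogue of monotonicity in normed spaces. Set values are needed only to fill in jumps, as for the sign function.

If $a$ is not an observation, (1) reads
$$a=\frac{\sum_i\pi_iw_ix_i}{\sum_i\pi_iw_i},\qquad w_i>0,\quad w_i\,(x_i-a)\in\Psi(x_i-a).\tag{2}$$
This has the form of the representer theorem in [2].

### A. Representer theorem without a metric or a loss

**Theorem III-A.1.** *Let $\dim V\geq3$ and let $T$ be a robust weighted mean. There exist a norm on $V$ and a score $\Psi$ for it such that $T(P)$ is a root of every weighted sample $P$, and the only root when $P$ is not collinear. The pair $(\|\cdot\|,\Psi)$ is unique up to replacing it by $(\|\cdot\|/c,\ c\Psi)$ with $c>0$.*

*Conversely, every score whose roots are unique for non-collinear samples comes from a robust weighted mean. For collinear samples one can take the midpoint of the segment of roots.*

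We call this norm the *norm of $T$*. The proof uses only the linear structure of $V$, so the theorem also applies to fuzzy vectors and to multivariate and functional data.

### B. Properties of robust weighted means

The first consequence is that the score cannot redescend.

**Proposition III-B.1.** *For any score, the norm of $y\in\Psi(x)$ is nondecreasing as $x$ moves outwards along a ray, and it tends to $1$ uniformly as $\|x\|\to\infty$.*

Axiom (A4) concerns only vanishing fractions of outliers. Together with the other axioms, it gives protection against any minority of them. Recall that the finite sample breakdown point is the smallest fraction of observations whose replacement can make the estimate unbounded.

**Theorem III-B.1.** *If $\dim V\ge3$, every robust weighted mean has finite sample breakdown point $\frac1n\lfloor\frac{n+1}2\rfloor$, in its own norm, at every sample of size $n$.*

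For triangular or trapezoidal data all norms are equivalent, so the conclusion then holds for each of the distances in Section II-A.

**Theorem III-B.2** (Scale equivariance). *Let $\dim V\ge3$ and let $T$ be a scale equivariant robust weighted mean. Then the norm of $T$ is strictly convex, and $a=T(P)$ satisfies*
$$\Big\|\sum_{i:\,x_i\ne a}\pi_i\frac{x_i-a}{\|x_i-a\|}\Big\|\le P(\{a\}).\tag{3}$$
*Conversely, for every strictly convex norm, (3) has a unique solution when $P$ is not collinear. With the midpoint convention on lines, it defines a scale equivariant robust weighted mean.*

We call the solution of (3) the *sign median* of the norm. For an inner product it is the spatial median [17]. For other norms it should be distinguished from the minimizer of the mean distance, which need not be a weighted mean [8].

### C. Related estimators

The next result shows that every norm is the norm of some robust weighted mean.

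**Proposition III-C.1.** *Let $h:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with supremum $1$, and let $h(t)/t$ be positive and nonincreasing for $t>0$. For any norm, set*
$$\Psi(x)=\{h(\|x\|)\,x/\|x\|\}\quad(x\ne0),\qquad \Psi(0)=\{y:\|y\|\le h(0)\}.$$
*Then $\Psi$ is a score. If $h$ is strictly increasing, every weighted sample has a unique root. If the norm is strictly convex, every non-collinear one has a unique root.*

**Example III.1.** The distance $D_\theta^\varphi$ with $h(t)=\min(t/c,1)$ gives the Huber M-estimator of [2], with a fixed tuning constant $c$.

The distance $\rho_1$ with $h(t)=t/(1+t)$ gives the unique solution of (2) with $w_i=1/(1+\rho_1(x_i,a))$. Like the 1-norm median, it has maximal breakdown point in $\rho_1$. Unlike that median, it is trapezoidal whenever the data are. The same construction works for the supremum distance.

## IV. ANALYSIS OF THE ASSUMPTIONS

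**Example IV.1** (Interval-valued data). Let $V=\mathbb R^2$ and $N(x)=(x_1^4+x_2^4)^{1/4}$. Let $T(P)$ minimize $\int[N(x-a)-N(x)]\,dP(x)$, with the midpoint convention on lines.

The minimizer is unique for non-collinear $P$, and the integrand is bounded and continuous in $x$. The usual arguments give (A2)–(A4) and scale equivariance. For a planar norm, some minimizer always lies in the convex hull [18], so (A1) holds too.

Suppose that $T$ were described by a score, and choose $\psi(x)\in\Psi(x)$ for $x\neq0$. Every positive linear relation among the $\psi(x_i)$, with non-collinear $x_i$, would also hold among the $\nabla N(x_i)$. Every linear relation is a difference of two such relations. Hence $\nabla N=A\psi$ for a linear map $A$, and $(x_1^3,x_2^3)$ is a positive multiple of $Ax$ for all $x\ne0$. The coordinate axes force $A$ to be diagonal, and then $x=(1,1)$ and $x=(1,2)$ give a contradiction. So Theorem III-A.1 fails in dimension two.

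**Example IV.2** (Precise outliers). Condition (A4) must be imposed on $V$, and not only on $\mathcal C$. Let $\lambda(x)$ be the width of the $0$-level of $x$, extended linearly to $V$. Take the spatial median after changing the masses in proportion to $\pi_ie^{-\lambda(x_i)}$.

This measure satisfies (A1)–(A3). It satisfies (A4) along samples from $\mathcal C$, where $e^{-\lambda}$ is bounded. Yet if $n-1$ observations have widths above $\log(n-1)$, one real-valued outlier receives most of the mass and becomes the estimate.

**Remark IV.1.** The Aumann-type mean violates (A4). So does the Hampel M-estimator with fixed tuning constants. At three sufficiently distant points it selects the heaviest one, and it jumps when the masses cross.

## V. CONCLUDING REMARKS

In [2], the metric is chosen and the reweighting formula and breakdown point are derived from it. In dimension at least three, we have shown that a norm, a reweighting formula and the maximal breakdown point all follow from (A1)–(A4).

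Theorem III-B.2 also bears on the problem of scale equivariance raised at the end of [2]. A scale equivariant measure that satisfies (A1), (A2) and (A4) is either a sign median or inconsistent under pooling. This includes measures that use an auxiliary estimate of dispersion.

The classification for interval-valued data remains open. We have also not given an explicit criterion for a general score to have unique roots. Proposition III-C.1 gives sufficient conditions, and in the scale equivariant case the criterion is strict convexity.

## APPENDIX: PROOFS

We use Kakutani's fixed point theorem, the Brouwer degree, invariance of domain and the Borsuk–Ulam theorem. We also use the fundamental theorem of projective geometry [19]: a bijection between real projective spaces of the same finite dimension, at least two, that maps lines onto lines is induced by a linear isomorphism.

### A. General facts about scores

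**Lemma 1.** *Let $\dim V\ge3$. Suppose that $\Psi$ has nonempty values, satisfies (S2), and has $\Psi(x)\subset\{tx:t\ge0\}$ for $x\ne0$. For every $\eta>0$ there is $M$ such that*
$$\|y'\|\ge(1-\eta)\|y\|$$
*whenever $y\in\Psi(x)$, $y'\in\Psi(x')$ and $\|x'\|\ge M\|x\|>0$.*

*Proof.* Put $u=x/\|x\|$ and $u'=x'/\|x'\|$. Assume first that all points of the segment $[u,u']$ have norm at least $1/3$. For $m\ge48$ set
$$z_j=u+\tfrac jm(u'-u),\qquad n_j=\|z_j\|,\qquad \Delta_j=n_{j+2}-2n_{j+1}+n_j.$$
Then $\Delta_j\ge0$ by convexity, and $\sum_{j=0}^{m-1}\Delta_j\le4/m$ by telescoping.

If $\|x'\|\ge4^m\|x\|$, choose $t_0=\|x\|,t_1,\dots,t_m=\|x'\|$ with $t_{j+1}\ge4t_j$. Choose $y_j\in\Psi(t_jz_j)$ with $y_0=y$ and $y_m=y'$.

Fix $j$, put $s=t_j/t_{j+1}$, and let $p$ be given by (S2) for $v=t_{j+1}z_{j+1}-t_jz_j$. Then
$$p(z_{j+1})-s\,p(z_j)\ge n_{j+1}-s\,n_j,\qquad p(z_{j+1})-\tfrac12p(z_j)=\tfrac12p(z_{j+2})\le\tfrac12n_{j+2}.$$
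Subtracting and using $s\le1/4$ gives $p(z_j)\ge n_j-2\Delta_j$. Hence
$$\|y_{j+1}\|\ge p(y_{j+1})\ge p(y_j)\ge(1-6\Delta_j)\|y_j\|,$$
and so $\|y'\|\ge(1-24/m)\|y\|$.

In general, take a unit vector $e$ at distance $1$ from the span of $u$ and $u'$. For $0\le t\le1$,
$$\|(1-t)u+te\|\ge\max(t,1-2t)\ge1/3,$$
and likewise for $u'$. Passing through a multiple of $e$ gives the factor $1-48/m$, with $M=16^m$. ∎

*Proof of Proposition III-B.1.* Monotonicity along rays is (S2) with $v$ parallel to $x$. Taking $x=0$ in (S2) shows that the values at nonzero points have norm at least $r_0$. The supremum in (S3) is therefore approached at nonzero points, and Lemma 1 applies. ∎

In particular, $\Psi(tv)\to v/\|v\|$ as $t\to\infty$. So a score determines its norm, and its restriction to a subspace is again a score.

**Lemma 2.** *Let $\Psi$ be a score.*

1. *Every weighted sample has a root, and all its roots lie in its convex hull.*
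2. *Fix $R>0$ and $\varepsilon<1/2$. The roots of all samples that give mass at least $1-\varepsilon$ to the ball $\{\|x\|\le R\}$ form a bounded set.*
3. *If $P_k\to P$ weakly in a finite-dimensional subspace, and roots $a_k$ of $P_k$ converge to $a$, then $a$ is a root of $P$.*

*Proof.* A root is an observation or satisfies (2), so it lies in the convex hull. If the sample lies in a subspace $V_0$, any vector taken from $\Psi(0)$ in (1) balances the others and so also lies in $V_0$. We may therefore work in a finite-dimensional $V_0$ in parts 1 and 3.

For existence, let $R=\max_i\|x_i\|$ and consider the map $a\mapsto a+\sum_i\pi_i\Psi(x_i-a)$. If $\|a\|\ge R+1$, its values are convex combinations of $a$ and the $x_i$. Otherwise they have norm at most $R+2$. Kakutani's theorem on the ball of radius $R+2$ gives a root.

For part 2, let $\|a\|>R$ and $p\in J(a)$. If $\|x\|\le R$ and $y\in\Psi(x-a)$, then
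$$p(y)\le-\|y\|\,\frac{\|a\|-R}{\|a\|+R}.$$
The right side tends to $-1$ uniformly as $\|a\|\to\infty$. All other observations have $p(y)\le1$, so (1) fails for large $\|a\|$.

For part 3, fix $\eta>0$. By upper semicontinuity, $\Psi(x-a_k)$ lies within $\eta$ of $\Psi(x_i-a)$ when $x$ is in a small neighbourhood of $x_i$ and $k$ is large. The $P_k$-masses of these neighbourhoods tend to $\pi_i$, and the values of $\Psi$ are bounded and convex. Thus $0$ lies within $\eta$ of the compact set $\sum_i\pi_i\Psi(x_i-a)$. Let $\eta\to0$. ∎

**Lemma 3.** *Let $V$ be finite-dimensional, let $U\subset V\setminus\{0\}$ be dense, and let $\psi$ be a selection of a score $\Psi$ on $U$. Then*
$$\Psi(x)=\operatorname{conv}\{\lim_k\psi(x_k):x_k\in U,\ x_k\to x\},\tag{4}$$
*where all existing limits are taken.*

*Proof.* The inclusion $\supset$ follows from (S1). Given a unit vector $u$, choose $x_k\in U$ tending to $x$ with $(x_k-x)/\|x_k-x\|\to u$. Apply (S2) to $v=x_k-x$ and pass to a subsequence. We obtain a limit $y_u\in\Psi(x)$ of $\psi(x_k)$ that maximizes some $p\in J(u)$ on $\Psi(x)$.

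For $x\ne0$, the choices $u=\pm x/\|x\|$ give both endpoints of $\Psi(x)$. For $x=0$, the vector $y_u$ is a multiple of $u$, so $y_u=r_0u$. ∎

### B. Proof of the converse part of Theorem III-A.1

For a collinear sample, the roots lie on its line, and (S2) makes (1) a monotone scalar inclusion there. The roots therefore form a compact segment, and $T$ is well defined. Lemma 2 gives (A1) and (A4), and (A2) is clear.

If $T(P)=T(Q)=a$, then $a$ is a root of each mixture. This proves (A3) when the mixture is not collinear. If it is collinear, monotonicity shows that its roots are exactly the common roots of $P$ and $Q$. Two segments with midpoint $a$ intersect in a segment with midpoint $a$. ∎

### C. Proof of the direct part of Theorem III-A.1

In Steps 1–6, $V=\mathbb R^d$ with $d\ge3$, and $|\cdot|$ is an auxiliary Euclidean norm.

Let $L$ be the set of weighted samples that are weak limits of samples with location $0$. It is weakly closed among weighted samples, and it is convex by (A3). By (A4), each non-collinear $P\in L$ has $T(P)=0$.

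**Step 1: generic points.** For $\mathbf x\in V^n$, let $\Gamma(\mathbf x)$ be the set of probability vectors $\pi$ such that $\sum_i\pi_i\delta_{x_i}\in L$. Zero masses are allowed here. The map $\Gamma$ has a closed graph and convex, possibly empty, values. Call $\mathbf x$ *generic* if:

- (a) any $d$ or fewer of its entries are linearly independent;
- (b) no member of $L$ is carried by two of its entries;
- (c) $\Gamma$ is lower semicontinuous at $\mathbf x$.

Generic tuples form a residual set. This is clear for (a).

For (b), the pairs that carry a member of $L$ form a closed set. If it had interior, we could choose three such pairs in one open half-space $\{p>0\}$, with six distinct points and no three collinear. A mixture of the three corresponding members of $L$ would be non-collinear. It would then have location $0$, contradicting (A1).

For (c) we use Fort's argument [20]. For each closed ball $B$ with rational centre and radius, the set $\{\mathbf x:\Gamma(\mathbf x)\cap B\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Outside all these boundaries, $\Gamma$ is lower semicontinuous.

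By Baire's theorem in $V^{\mathbb N}$, there is a countable dense set $U\subset V$ all of whose tuples of distinct points are generic. By (a) and (b), a member of $L$ carried by $U$ is non-collinear. By (A1) and (a), it has at least $d+1$ points.

**Step 2: a dimension bound.** *If $\mathbf x\in V^n$ is generic and $n>d$, then $\Gamma(\mathbf x)$ spans a linear space of dimension at most $n-d$.*

Suppose that $\Gamma(\mathbf x)$ contains $n-d+1$ linearly independent vectors. They are the vertices of an $(n-d)$-simplex in the hyperplane $\sum\pi_i=1$. Let $\bar\pi$ be its barycentre. Let $F$ be a complementary affine subspace of this hyperplane through $\bar\pi$, so that $\dim F=d-1$. Let $B$ be a small closed ball about $\bar\pi$ in which every probability vector gives a non-collinear sample.

For small $a\in V$, write $\mathbf x-a$ for the translated tuple. By (c), $\Gamma(\mathbf x-a)$ contains vectors close to all the vertices. By transversality their convex hull meets $F\cap B$. Thus
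$$\Phi(a)=\Gamma(\mathbf x-a)\cap F\cap B$$
has nonempty compact convex values and a closed graph on a small sphere $|a|=r$.

Choose a value of $\Phi$ at each point of a fine net of the sphere, and interpolate by a partition of unity with small supports. By the Borsuk–Ulam theorem, the resulting map into $F$ agrees at two antipodal points. As the mesh tends to zero, compactness and convexity yield a point $a$ of the sphere and a vector $\pi\in\Phi(a)\cap\Phi(-a)$. By (A2), the sample $\sum\pi_i\delta_{x_i}$ then has location both $a$ and $-a$, a contradiction.

**Step 3: a linear equation.** Call $S\subset U$ a *frame* if it has $d+1$ points and $0\in\operatorname{conv}S$. By (a), $0$ is then an interior point of $\operatorname{conv}S$.

Every frame carries a member $P_S$ of $L$. To see this, let $\nu$ be uniform on three non-collinear points within $\varepsilon$ of $0$. By (A4), the map $P\mapsto T(P*\nu)$ is continuous on the simplex of probabilities on $S$. By (A1), it sends each face to within $\varepsilon$ of the corresponding face of $\operatorname{conv}S$. For small $\varepsilon$, its boundary restriction is homotopic in $V\setminus\{0\}$ to the barycentre map, so it takes the value $0$. Letting $\varepsilon\to0$ gives $P_S$. By Step 1, $P_S$ charges every point of $S$.

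Let $E$ be the space of finitely supported signed measures on $U$, modulo the span of the members of $L$ carried by $U$. Let $\chi(x)\in E$ be the class of $\delta_x$.

Fix a frame $S$. Each $x\in U\setminus S$ forms a frame $S_x$ with $d$ points of $S$, so $\chi(S)$ spans $E$. If $S\subset S'\subset U$ and $S'$ has $n$ points, then $P_S$ and the $P_{S_x}$ with $x\in S'\setminus S$ are $n-d$ linearly independent measures. By Step 2, they span all members of $L$ carried by $S'$. A combination of them that vanishes outside $S$ is a multiple of $P_S$.

So the vectors in $\chi(S)$ satisfy exactly one linear relation, up to a factor, and its coefficients are positive. Therefore
$$\dim E=d,\qquad 0\in\operatorname{int}\operatorname{conv}\chi(S)\quad\text{for every frame }S.\tag{5}$$

**Step 4: the weights.** *There are a linear isomorphism $A:V\to E$ and numbers $w(x)>0$ such that $\chi(x)=w(x)Ax$ on $U$.*

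Let $\lambda\in E^*\setminus\{0\}$. By (5), neither $\{x\in U:\lambda(\chi(x))\ge0\}$ nor $\{x\in U:\lambda(\chi(x))\le0\}$ contains a frame. By Carathéodory's theorem and separation, each set lies in a closed half-space bounded by a hyperplane through $0$. These half-spaces cover $U$, so they are opposite. Hence some $f(\lambda)\in V^*\setminus\{0\}$ satisfies
$$\operatorname{sgn}\lambda(\chi(x))=\operatorname{sgn}f(\lambda)(x)\quad\text{for all }x\in U\text{ with }f(\lambda)(x)\ne0.\tag{6}$$

By density, $f(\lambda)$ is unique up to a positive factor, and we normalize it to length one. The map $f$ is odd. It is also continuous. Indeed, if $\lambda_k\to\lambda$ and $f(\lambda_k)\to q$, then $q(x)>0$ implies $f(\lambda)(x)\ge0$ on $U$, which forces $q=f(\lambda)$.

Now regard $f$ as a map of projective spaces. It sends collinear triples to collinear triples. Indeed, if $f(\lambda)$ and $f(\mu)$ are independent, then by (6) the functional $f(\lambda+\mu)$ is nonnegative on the wedge where both are positive, so it lies in their span. Moreover, by the Borsuk–Ulam theorem, $f$ maps no projective line to a point and no projective plane into a line.

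We claim that $f$ is injective. Suppose that $f(\lambda)=f(\mu)$ for distinct projective points, and fix a plane $\Pi$ containing them. Choose $\nu\in\Pi$ off the line $\lambda\mu$ with $f(\nu)\ne f(\lambda)$. Both lines $\lambda\nu$ and $\mu\nu$ are mapped into the line $\ell$ through $f(\lambda)$ and $f(\nu)$. The set $O=\{\xi\in\Pi:f(\xi)\notin\ell\}$ is open and nonempty.

If $\alpha\in\lambda\nu$ and $\beta\in\mu\nu$ differ from $\nu$ and the line $\alpha\beta$ meets $O$, collinearity forces $f(\alpha)=f(\beta)$. Each $\alpha\neq\nu$ admits such a $\beta$, and the same $\beta$ works for all nearby $\alpha$. So $f$ is locally constant on $\lambda\nu\setminus\{\nu\}$, and hence constant on $\lambda\nu$. This contradiction proves the claim.

By invariance of domain and compactness, $f$ is a bijection that maps lines onto lines. The fundamental theorem of projective geometry gives an isomorphism $A$ such that $f(\lambda)$ is proportional to $\lambda\circ A$. The sign of the factor is constant by continuity, and we may take it to be positive. By (6), $\lambda(Ax)>0$ implies $\lambda(\chi(x))>0$ for every $\lambda$. Thus $\chi(x)$ is a positive multiple of $Ax$, as required.

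Put $\psi(x)=w(x)x$. For samples $P$ carried by $U$,
$$P\in L\iff\int\psi\,dP=0.\tag{7}$$
The forward implication follows from the definition of $E$. Conversely, a solution is a mixture of solutions with minimal support. These supports are frames $S$, and the solution on $S$ is $P_S$.

**Step 5: extension to all points.** The function $\psi$ is bounded. Otherwise there are $x_k\in U$ with $|\psi(x_k)|\to\infty$ and $x_k/|x_k|\to u$. Choose $z_1,\dots,z_d\in U$ whose positive cone has $-u$ in its interior. For large $k$, the set $S_k=\{x_k,z_1,\dots,z_d\}$ is a frame. By (7), the mass of $P_{S_k}$ at $x_k$ tends to zero. A limit of these samples is a member of $L$ carried by $d$ points of $U$, contradicting Step 1.

Define $\Psi$ by formula (4). It is bounded, with a closed graph and nonempty compact convex values. For $x\neq0$, the set $\Psi(x)$ lies on the closed ray through $x$. We claim that
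$$\text{every root of a non-collinear }P\text{ equals }T(P).\tag{8}$$

By (A2), we may assume that the root is $0$. After splitting atoms, (4) gives samples $P_k$ on $U$ with $P_k\to P$ and $\int\psi\,dP_k\to0$. The vectors $\psi(S)$ of a fixed frame positively span $V$. We can therefore cancel this integral by adding a measure on $S$ whose mass tends to zero. After normalization, the corrected samples belong to $L$ by (7). Hence $P\in L$, which proves (8).

**Step 6: the norm.** Let $K$ be the closed convex hull of $\psi(U)$. It is compact, has $0$ in its interior and contains all values of $\Psi$. Let $\gamma$ be its gauge.

Fix $v\ne0$ and set
$$Z=\{(y',y):y'\in\Psi(x+v),\ y\in\Psi(x),\ x\in V\}.$$
If $0$ were interior to $\operatorname{conv}Z$, it would be a convex combination of elements of $Z$ involving three non-collinear points $x$. The resulting sample would have both $0$ and $-v$ as roots, contradicting (8). So there are functionals $p,q$, not both zero, such that
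$$p(y')\ge q(y)\quad\text{for all }(y',y)\in Z.\tag{9}$$
It follows that
$$\max_Kp\ge\max_Kq,\qquad\min_Kp\ge\min_Kq.\tag{10}$$
In particular, both functionals are nonzero.

If $x\in U\setminus\{-v\}$ and $q(x)>0$, then (9) gives $p(x+v)>0$. Thus $p$ is bounded below on $\{q>0\}$, and $p=cq$ with $c>0$. The two inequalities in (10) give $c\ge1$ and $c\le1$. Hence $p=q$.

Iterating (9) gives $p(y_k)\ge p(y)$ for $y\in\Psi(x)$, $y_k\in\Psi(x+kv)$ and $k\geq1$. As $k\to\infty$, the limit points of $y_k$ lie on the ray through $v$. So $p$ attains its maximum over $K$ on this ray, necessarily at $v/\gamma(v)$. Letting $k\to-\infty$ shows in the same way that it attains its minimum at $-v/\gamma(-v)$.

Every chord of $K$ through $0$ thus joins parallel supporting hyperplanes. This forces central symmetry (compare Hammer [21]). Indeed, wherever the two functions $v\mapsto\log\gamma(v)$ and $v\mapsto\log\gamma(-v)$ are differentiable, both have derivative $p/p(v)$. Their difference is locally Lipschitz, with derivative zero almost everywhere on the connected set $V\setminus\{0\}$. It is therefore constant, and being odd, it vanishes.

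So $\|\cdot\|=\gamma$ is a norm. Rescaling $p$ in (9) gives (S2), and (S3) holds by the definition of $K$.

It remains to complete (S1). Apply Lemma 1, starting from $\psi(x)\neq0$ at a point $x\in U$ close to $0$. It shows that $0\notin\Psi(x')$ for $x'\ne0$. It also shows that, as $x\to0$,
$$\|\psi(x)\|\to r_0:=\inf\{\|y\|:y\in\Psi(x'),\ x'\ne0\}.$$
By (4), $\Psi(0)$ is the ball of radius $r_0$. Hence $\Psi$ is a score.

By Lemma 2 and (8), $T(P)$ is the unique root of each non-collinear $P$. If $P$ is collinear, choose a non-collinear $Q$ with $T(Q)=T(P)$. By (A3), this point is a root of $(1-t)P+tQ$. Letting $t\to0$ shows that it is a root of $P$.

**Step 7: uniqueness and infinite dimension.** In finite dimension, let $\Psi'$ be another score satisfying (8), with a selection $\psi'(x)=w'(x)x$ on $U$. The sample that balances $\psi'$ on a frame $S$ belongs to $L$, so it equals $P_S$. Thus $w'/w$ is constant on each frame. Using the frames $S_x$ of Step 3, it equals a constant $c$ on all of $U$. Lemma 3 gives $\Psi'=c\Psi$, and the score determines the norm.

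For general $V$, fix $v_0\ne0$. By (A1), $T$ restricts to each finite-dimensional subspace. On each such subspace of dimension at least three that contains $v_0$, normalize the norm by $\|v_0\|=1$. By uniqueness, these norms and scores are compatible, so they define a norm and a map $\Psi$ on $V$.

Only (S2) needs checking. Given $v\neq0$, consider the functionals in $J(v)$ that satisfy (S2) on a given finite-dimensional subspace containing $v$. They form a weak\*-compact set, which is nonempty by the Hahn–Banach theorem. These sets decrease as the subspace grows, so they have a common element. ∎

### D. Proofs of the remaining results

*Proof of Theorem III-B.1.* By Lemma 2, replacing fewer than $n/2$ observations leaves the estimate bounded. For the reverse bound we use the standard translation argument [22]. Shift $\lceil n/2\rceil$ observations by a real number $z$, or shift the others by $-z$. The two estimates differ by $z$, so they cannot both remain bounded as $z\to\infty$. ∎

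*Proof of Proposition III-C.1.* Conditions (S1) and (S3) are clear. Let $p\in J(v)$ and $x'=x+v$, and put $s=\|x\|$ and $s'=\|x'\|$. Since $\Psi$ is odd, we may replace $(x,x')$ by $(-x',-x)$ and assume that $s\le s'$.

If $s=0$, then $p(y'-y)\ge h(s')-h(0)\ge0$. Otherwise put $w=h(s)/s$ and $w'=h(s')/s'$, so that $w\ge w'$. Then
$$p(y'-y)=w'\|v\|-(w-w')p(x)\ge\big[h(s')-h(s)\big]+w'\big[\|v\|+s-s'\big].$$
Both brackets are nonnegative, which proves (S2).

If $h$ is strictly increasing, the inequality in (S2) is always strict. If the norm is strictly convex, equality forces $x\in\mathbb Rv$. Now suppose that $P$ has two roots $a\ne b$, and take $v=b-a$. Subtracting the two instances of (1) gives equality at every $x=x_i-b$. This is impossible in the first case, and it makes $P$ collinear in the second. ∎

*Proof of Theorem III-B.2.* If $T$ is scale equivariant, then for each $t>0$ the map $x\mapsto\Psi(tx)$ is a score for the same norm, and it also describes $T$. By uniqueness, $\Psi(tx)=\Psi(x)$. Proposition III-B.1 gives $\Psi(x)=\{x/\|x\|\}$ for $x\ne0$, and then $\Psi(0)$ is the unit ball. Thus (1) becomes (3).

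Suppose that the unit sphere contains a segment with distinct endpoints $e+f$ and $e-f$. Then $\|se+tf\|=|s|$ whenever $|t|\le|s|$. The uniform sample on the four points $\pm2e\pm f$ is not collinear, yet every $se$ with $|s|\le1$ solves (3). This contradicts uniqueness, so the norm is strictly convex.

The converse follows from Proposition III-C.1 with $h\equiv1$ and Theorem III-A.1, since both (3) and the midpoint convention are scale equivariant. ∎
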